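# What the Spare Features of a Grassmannian Critic Learn

Claude

*Autonomous unpublished manuscript*

***Abstract*— An actor-critic scheme based on Grassmannian search fits $K$ features to one value function at a time, although one feature could represent that function exactly. We ask what the other $K-1$ features learn as the policy changes. Under a stochastic gradient actor on a slower timescale, they learn nothing in the small-step limit. After a transient determined by the first policy, the feature space undergoes Levi-Civita parallel transport along the normalized value functions, with an error that vanishes uniformly over the infinite horizon. Its angles to the span of the value functions are therefore conserved, even when that span would fit inside it. Conversely, in an explicit region of initial features, infinite excitation forces the critic to acquire a second useful feature. For a periodic actor with steps $c_n$ and feature steps $b_n$, the threshold for learning the whole span is the divergence of $\sum c_n^2/b_n$. The results hold for sampled three-timescale recursions with Markov noise.**

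***Index Terms*— Actor-critic algorithms, feature adaptation, Grassmann manifold, parallel transport, stochastic approximation, excitation.**

## I. Introduction

Reinforcement learning methods for a large Markov Decision Process (MDP) commonly approximate value functions by linear combinations of features. In an actor-critic method, the function to be approximated changes whenever the actor changes the policy. Good features should therefore serve many policies.

Prabuchandran, Bhatnagar and Borkar [1], building on [2], let the critic tune its features by descending the mean square Bellman error on the Grassmannian; see also [3]. For a given policy, the minima are all the $K$-dimensional subspaces containing its value function. This leaves $K-1$ dimensions undetermined, and we call them the *spare features*. One may hope that they come to store the value functions met along the way. In particular, if all these functions lie in one subspace of dimension at most $K$, one may hope that the critic finds it.

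Dabney et al. [4] argue that a representation should span the path of value functions. They observe that fitting the current function gives no such guarantee, and study the problem experimentally. Representation dynamics under temporal difference (TD) learning are analyzed for a fixed policy in [5], [6], and for neural critics in [7]. With independently drawn targets, a rank-one Grassmannian search does recover their span [8]. The targets supplied by a slow actor, however, are far from independent.

The closest theory for slow targets concerns the linear estimator $\dot x=-\phi(t)\phi(t)^\top x$ of adaptive control [9], [10]. Suppose its excitation matrix on the $i$th time window lies between $p_iI$ and $q_iI$. All such systems converge if and only if $\sum p_i/(1+q_i^2)=\infty$ [10, Theorem 1.5]. This anticipates the series $\sum c_n^2/b_n$, but its necessity part concerns a worst-case signal in a deterministic linear system. Drift of redundant coordinates around closed loops is classical in robotics [11], and has been observed in neural networks under minimum-norm updates [12]. To our knowledge, the motion of a critic's spare features under a moving actor has not been determined.

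In this paper we prove three results about that motion.

- **Transport (Theorem 1).** When the actor's excitation is finite, the features of a consistent critic are asymptotically parallel transported. Gradient actors have finite excitation, which vanishes with the step sizes. From almost every initialization they then fail to teach the critic even a second direction of the value span.
- **Learning (Theorem 2).** In an explicit region of initial features, any actor of infinite excitation teaches a second direction.
- **Threshold (Theorem 3).** In that region, for every periodic actor that explores the value span, $\sum c_n^2/b_n$ decides between learning all of it and learning only the current value function.

Section II sets up the problem. Section III describes the geometry of one update, and Section IV relates the minima to the value span. Section V gives the algorithm, and Section VI proves the main results. Section VII works out an example, and Section VIII states what remains open.

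## II. The Framework and Preliminaries

Consider an MDP with states $1,\dots,N$, finitely many actions, costs $k(i,a)$ and discount factor $\gamma\in(0,1)$. The policies $\pi_\theta$ are indexed by a compact convex set $\Theta$. Write $P^\theta$ for the transition matrix, $k^\theta$ for the cost vector and $D^\theta$ for the diagonal matrix of stationary probabilities. Put
$$\Delta^\theta=I-\gamma P^\theta,\qquad V^\theta=(\Delta^\theta)^{-1}k^\theta,\qquad H^\theta=(\Delta^\theta)^\top D^\theta\Delta^\theta .$$
The actor's objective is $\rho(\theta)=\beta^\top V^\theta$ for given weights $\beta$.

*Assumption 1:* The map $\theta\mapsto\pi_\theta$ is $C^2$ near $\Theta$. For every $\theta\in\Theta$, $P^\theta$ is irreducible and $V^\theta\ne0$.

Thus $H^\theta$ is uniformly positive definite. Let $\kappa$ be its largest condition number on $\Theta$, and let $v^\theta=V^\theta/|V^\theta|$, where $|\cdot|$ is the Euclidean norm. Below, $C$ and $\alpha$ denote large and small positive constants. They may change from line to line, but do not depend on the time index or the starting index.

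Fix $2\le K<N$. Let $\Phi$ be an $N\times K$ matrix with orthonormal columns, with span $S$ and projectors $\Pi=\Phi\Phi^\top$, $\Pi^\perp=I-\Pi$. For subspaces of equal dimension, $\operatorname{dist}$ is the operator norm of the difference of their projectors. Equivalently, it is the largest distance from a unit vector of one to the other.

Dropping $\theta$, the critic's objective is
$$F(S)=\min_r\|\Delta\Phi r-k\|_D^2=\min_r\|V-\Phi r\|_H^2 .$$
Let $r^*$ be the minimizer, and set
$$\hat V=\Phi r^*,\quad y^*=H(V-\hat V),\quad e=|\Pi^\perp v|,\quad f=F/\|V\|_H^2\in[0,1].$$
Both $r^*$ and $y^*$ are bounded and Lipschitz in $(\theta,\Phi)$. Since $\hat V$ is the $H$-orthogonal projection of $V$ on $S$,
$$y^*\perp S,\quad F=\langle y^*,V\rangle,\quad \alpha e^2\le F\le Ce^2,\quad |V-\hat V|+|y^*|\le Ce. \tag{1}$$
The gradient of $F$ in $\Phi$ is $-2y^*r^{*\top}$ [1, Section III]. From $|y^*|^2\ge\alpha F$ and $\|\hat V\|_H^2=\|V\|_H^2-F$ we get
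$$|y^*|^2|r^*|^2\ge\alpha f(1-f). \tag{2}$$

The *value span* is $\mathcal V=\operatorname{span}\{V^\theta:\theta\in\Theta\}$, and $m=\dim\mathcal V$. This dimension can be small. If $\theta$ affects the policy at only $j$ states, then $\Delta^{\theta'}(V^\theta-V^{\theta'})$ is supported on those states, so $m\le j+1$ (cf. [13]).

## III. Parallel Transport on the Grassmannian of Features

For unit vectors $u,u'$, let $R(u,u')$ be the rotation that takes $u$ to $u'$ and fixes every vector orthogonal to both. By convention $R(u,-u)=I-2uu^\top$. Then $\|R(u,u')-I\|=|u'-u|$, and for $u'\neq-u$ and $w\perp u$,
$$R(u,u')w=w-\langle w,u'\rangle\frac{u+u'}{1+\langle u,u'\rangle}. \tag{3}$$
This is Levi-Civita parallel transport on the unit sphere along the shortest arc from $u$ to $u'$.

Every feature update will have the form
$$S'=(I+bzh^\top)S,\qquad h\in S,\quad z\perp S,\quad 0<b\le1, \tag{4}$$
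with $h$ and $z$ bounded.

*Lemma 1:* The projector on $S'$ is $\Pi'=\Pi+b(zh^\top+hz^\top)+O(b^2|z|^2)$. In particular, $\operatorname{dist}(S,S')\le Cb|z|$.

*Proof:* We may assume $h\ne0$. The map in (4) fixes $S\cap h^\perp$ and sends $\hat h=h/|h|$ to $\hat h+b|h|z$. If $\hat h'$ is the normalization of this vector, then $\Pi'=\Pi-\hat h\hat h^\top+\hat h'\hat h'^\top$. Expanding gives the claim. ∎

The proof shows that $S'=R(\hat h,\hat h')S$. We now compare this with transport along any other nearby arc.

*Lemma 2:* Let $u,u'$ be unit vectors with $\delta=|u'-u|\le1$. Suppose $\sigma=|\Pi^\perp u|$ and $\sigma'=|\Pi'^\perp u'|$ are at most $1/2$. Put $W=S\cap u^\perp$ and $W'=S'\cap u'^\perp$. Then
$$\operatorname{dist}(W',R(u,u')W)\le3b|z|\,|h-\langle h,u\rangle u|+\delta(\delta+2\sigma').$$

*Proof:* Both $W$ and $W'$ have dimension $K-1$. The vector $p=\Pi'u'/|\Pi'u'|^2\in S'$ satisfies $\langle p,u'\rangle=1$, $|p|\le2$ and $|p-u'|\le2\sigma'$. The vector $q=(u+u')/(1+\langle u,u'\rangle)$ satisfies $|q-u'|=\tan(\tfrac12\angle(u,u'))\le\delta$.

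Given a unit vector $w\in W$, put $w_1=w+b\langle h,w\rangle z\in S'$ and $w'=w_1-\langle w_1,u'\rangle p\in W'$. By (3),
$$w'-R(u,u')w=b\langle h,w\rangle\big(z-\langle z,u'\rangle p\big)+\langle w,u'-u\rangle(q-p).$$
Taking norms proves the bound. ∎

Each term of this bound is a product of two errors. That will make it summable over an infinite horizon.

## IV. Position of the Minima Relative to the Value Span

For a frozen policy, the search follows the ODE
$$\dot\Phi=y^*r^{*\top}. \tag{5}$$
If $f(S)<1$, then $f$ decays exponentially by (2), and $|\dot\Phi|\le C\sqrt f$ by (1). The solution $S(t)$ therefore has a limit $S^\infty$, which contains $V$.

When $m\le K$, let $U$ be an orthonormal basis matrix of $\mathcal V$. The principal angles $\varphi_1(S)\le\dots\le\varphi_m(S)$ are defined by requiring the $\sin^2\varphi_i$ to be the eigenvalues of $U^\top\Pi^\perp U$. Thus $\varphi_i=0$ means $\dim(S\cap\mathcal V)\ge i$, and $\varphi_m=0$ means that $S$ is exact for every policy.

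*Lemma 3:* Fix $\theta$, and let $2\le m\le K$ and $K+m\le N+1$. For almost every $S$, we have $f(S)<1$ and $\varphi_2(S^\infty)>0$.

*Proof:* By (2), the critical set of $F$ consists of the two compact submanifolds $\mathcal M=\{f=0\}=\{V\in S\}$ and $\{f=1\}=\{HV\perp S\}$. Both are null sets. The quantities $f\asymp|\Pi^\perp V|^2$ and $1-f\asymp|\Pi HV|^2$ are comparable to the squared distances from these submanifolds. Hence $F$ is a Morse–Bott function.

For such a function on a compact manifold, the endpoint map of the gradient flow is smooth on the stable manifold of each critical submanifold [14, Section 3]. So $S\mapsto S^\infty$ is smooth on $\{f<1\}$. It is the identity on $\mathcal M$, hence a submersion near $\mathcal M$. It is invariant under the flow, hence a submersion on all of $\{f<1\}$. Preimages of null subsets of $\mathcal M$ are therefore null.

On $\mathcal M$, the condition $\varphi_2=0$ says that $S\cap V^\perp$ meets $\mathcal V\cap V^\perp$ nontrivially. This defines a null set because $(K-1)+(m-1)\le N-1$. ∎

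The condition $K+m\le N+1$ only excludes the case where $\varphi_2=0$ is forced by dimension.

Next we use the determinant similarity, which Zhang and Balzano [8] employ for the Euclidean loss. Define
$$\zeta(S)=\det(U^\top\Pi U)=\prod_i\cos^2\varphi_i,\qquad \zeta_*=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2 .$$

*Lemma 4:* Let $m\le K$ and $\zeta(S)\ge\zeta_0>\zeta_*$. In (4), suppose $|h-\hat V|+|z-y^*|\le\eta$ for some policy. For small $b$, with constants depending on $\zeta_0$,
$$\log\zeta(S')\ge\log\zeta(S)+\alpha be^2-C(b\eta^2+b^2).$$

*Proof:* Put $B=\Pi^\perp U(U^\top\Pi U)^{-1}U^\top\Pi$. Then $BV=\Pi^\perp V$, and in principal vectors one sees that $\|B\|=\tan\varphi_m$. By Lemma 1, the increment of $\log\zeta$ is $2b\langle z,Bh\rangle+O(b^2)$.

With $d=V-\hat V$, (1) gives $|B\hat V|\le Ce$ and
$$\langle z,Bh\rangle=F-\langle y^*,Bd\rangle+O(\eta e+\eta^2).$$
If $d\neq0$, let $\psi$ be the angle between $d$ and $y^*=Hd$. Kantorovich's inequality states that $\cos^2\psi\ge4\kappa/(1+\kappa)^2=1-\zeta_*$. Since $y^*\perp S$, we have $|\Pi d|\le|d|\sin\psi$. Also $F=|d||y^*|\cos\psi$. Hence
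$$|\langle y^*,Bd\rangle|\le F\tan\varphi_m\tan\psi\le F\sqrt{\frac{1-\zeta_0}{\zeta_0}\cdot\frac{\zeta_*}{1-\zeta_*}} .$$
The square root is less than one. The claim follows from $F\ge\alpha e^2$ and Young's inequality. ∎

## V. The Actor-Critic Algorithm

*Assumption 2:* The deterministic sequences $1\ge a_n\ge b_n>0$, $c_n>0$ and $\epsilon_n\ge0$ satisfy the following. Both $b_n$ and $b_n/a_n$ are nonincreasing and tend to zero, $c_n/b_n\to0$, and $\sum b_n=\infty$. Moreover,
$$\tau_j:=\frac{b_j}{a_j}+\sum_{n\ge j}\Big(a_nb_n+\frac{b_n^3}{a_n^2}+b_n\epsilon_n^2\Big)<\infty .$$

Note that $\tau_j\to0$. The choice $a_n=n^{-0.6}$, $b_n=n^{-0.8}$ of [1] is allowed, with $\epsilon_n=O(n^{-p})$ for any $p>0.1$.

A run starts at an index $n_0$. The *small-step limit* is $n_0\to\infty$ with the initial policy and features fixed. Let $\mathcal F_n$ be the history up to the arrival at state $X_n$, including the iterates with index $n$.

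The action $Z_n$ is drawn from an $\mathcal F_n$-measurable policy whose entries are within $\epsilon_n$ of those of $\pi_{\theta_n}$. This accommodates simultaneous perturbation (SPSA) actors. Besides $X_{n+1}$, a second successor $\tilde X_{n+1}$ is drawn under the same policy, conditionally independently of $(Z_n,X_{n+1})$. With $h_n=\Phi_nr_n$ and coordinate vectors $\mathbf 1_i$, put
$$g_n=\big(k(X_n,Z_n)+\gamma h_n(X_{n+1})-h_n(X_n)\big)\big(\mathbf 1_{X_n}-\gamma\mathbf 1_{\tilde X_{n+1}}\big).$$

**(A) Fastest timescale.**
$$r_{n+1}=\Gamma(r_n+a_n\Phi_n^\top g_n),\qquad y_{n+1}=y_n+a_n(g_n-y_n).$$
Here $\Gamma$ projects on a fixed ball containing every $r^*$. The initial $r$ and $y$ lie in fixed bounded sets.

**(B) Medium timescale.** With $z_n=\Pi_n^\perp y_n$, the matrix $\Phi_{n+1}$ is the Gram–Schmidt orthonormalization of $\Phi_n+b_nz_nr_n^\top$. This is an update of the form (4).

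**(C) Slowest timescale.** The actor is any adapted sequence in $\Theta$ with $|\theta_{n+1}-\theta_n|\le c_n$.

Apart from a factor 2 absorbed in $b_n$, the critic differs from that of [1] in two details. We project $r_n$, and we drive $y_n$ by the same sample as $r_n$, which yields the ODE [1, Eq. (23)]. A subscript $n$ on a quantity of Section II means evaluation at $(\theta_n,\Phi_n)$.

*Definition:* A *reference path* is a sequence of unit vectors $u_n\in\mathcal V$ with $u_{n_0}=v_{n_0}$. Its *energy* and its *transport* are
$$\mathcal E(u)=\sum_{n\ge n_0}\Big(b_n|u_n-v_n|^2+\frac{|u_{n+1}-u_n|^2}{b_n}\Big),\qquad \mathcal R_n=R(u_{n-1},u_n)\cdots R(u_{n_0},u_{n_0+1}).$$
The *excitation* of a sample path is $\inf_u\mathcal E(u)$. An actor is *quiet* if its runs admit reference paths for which $\mathbb E[\mathcal E(u)+\sup_n|u_n-v_n|]$ is finite and tends to zero as $n_0\to\infty$.

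A reference path is the value path with its fast fluctuations smoothed out. Note that $\mathcal R_n$ is orthogonal and $\mathcal R_n\mathcal V=\mathcal V$.

*Lemma 5:* The following actors are quiet.

(a) Every actor, if $\sum c_n^2/b_n<\infty$.

(b) Every projected gradient actor $\theta_{n+1}=\Gamma_\Theta(\theta_n-s_n\hat g_n)$ such that $s_n/b_n\downarrow0$, $s_n|\hat g_n|\le c_n$, and $|\mathbb E[\hat g_n|\mathcal F_n]-\nabla\rho(\theta_n)|\le\nu_n$, where $s_n,\nu_n$ are deterministic and $\sum s_n^2\nu_n^2/b_n<\infty$.

*Proof:* For (a), take $u_n=v_n$.

For (b), set $\bar\theta_{n_0}=\theta_{n_0}$, $x_n=\theta_n-\bar\theta_n$ and $\bar\theta_{n+1}=\bar\theta_n+b_nx_n\in\Theta$. Take $u_n=v^{\bar\theta_n}$. Then $|u_n-v_n|\le C|x_n|$ and $\mathcal E(u)\le C\sum b_n|x_n|^2$. From $|x_{n+1}|\le(1-b_n)|x_n|+c_n$ we get $|x_n|\le\sup_{j\ge n_0}c_j/b_j$.

Since the projection is nonexpansive,
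$$|x_{n+1}|^2\le|(1-b_n)x_n-s_n\hat g_n|^2\le(1-b_n)|x_n|^2-2s_n\langle\hat g_n,x_n\rangle+Cb_n^2 .$$
Also $\rho(\bar\theta_{n+1})-\rho(\bar\theta_n)=b_n\langle\nabla\rho(\theta_n),x_n\rangle+O(b_n|x_n|^2)$. For large $n$, therefore,
$$\mathbb E[|x_{n+1}|^2|\mathcal F_n]\le\Big(1-\frac{b_n}4\Big)|x_n|^2+\frac{2s_n}{b_n}\big(\rho(\bar\theta_n)-\rho(\bar\theta_{n+1})\big)+C\Big(b_n^2+\frac{s_n^2\nu_n^2}{b_n}\Big).$$
Sum by parts, using that $\rho$ is bounded and $s_n/b_n$ is monotone. This shows that $\mathbb E\sum b_n|x_n|^2$ is finite. For large $n_0$ it is at most $Cs_{n_0}/b_{n_0}+C\sum_{n\ge n_0}(b_n^2+s_n^2\nu_n^2/b_n)$, which tends to zero. ∎

Thus an unbiased gradient actor is quiet however slowly $s_n/b_n$ tends to zero. The actor of [1] is covered by (a). Its two cost estimates are values of $\beta^\top h_n$ a fixed number of steps apart, so its increments are $O(s_na_n/\epsilon_n)$. With the step sizes of [1], where $s_n=1/n$, part (a) applies for $\epsilon_n\asymp n^{-p}$ and $0.1<p<0.7$.

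## VI. Convergence Analysis

We start with the fastest timescale. Put $\eta_n=|r_n-r_n^*|+|y_n-y_n^*|$, so that $|h_n-\hat V_n|+|z_n-y_n^*|\le\eta_n$. The Markov noise is handled by the usual Poisson equation method [15].

*Proposition 1:* For every actor, $\mathbb E\sum_{n\ge n_0}b_n\eta_n^2\le C\tau_{n_0}$.

*Proof:* The sequences $r_n$, $g_n$ and $y_n$ are bounded. The matrix orthonormalized in (B) has Gram matrix $I+b_n^2|z_n|^2r_nr_n^\top$, so
$$\Phi_{n+1}=\Phi_n+b_ny_n^*r_n^{*\top}+O(b_n\eta_n+b_n^2). \tag{6}$$
Hence $r_n^*$ and $y_n^*$ have increments $O(b_n)$.

Put $x_n=r_n-r_n^*$, $x_n'=y_n-y_n^*$ and $\omega_n=g_n-H_n(V_n-h_n)$. Then $g_n=y_n^*-H_n\Phi_nx_n+\omega_n$. Expanding squares and using Young's inequality gives
$$\begin{aligned}|x_{n+1}|^2&\le(1-\alpha a_n)|x_n|^2+2a_n\langle\Phi_nx_n,\omega_n\rangle+C(a_n^2+b_n^2/a_n),\\ |x'_{n+1}|^2&\le(1-a_n)|x'_n|^2+Ca_n|x_n|^2+2a_n\langle x'_n,\omega_n\rangle+C(a_n^2+b_n^2/a_n).\end{aligned}\tag{7}$$

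Let $G(\theta,h,i)=(k^\theta-\Delta^\theta h)(i)\,(\Delta^\theta)^\top\mathbf 1_i$. Then $\mathbb E[g_n|\mathcal F_n]=G(\theta_n,h_n,X_n)+O(\epsilon_n)$, and the stationary mean of $G$ is $H^\theta(V^\theta-h)$. By irreducibility and compactness, the equation
$$\hat G-P^\theta\hat G=G-H^\theta(V^\theta-h)$$
has a solution that is bounded and Lipschitz in $(\theta,h)$ for bounded $h$.

Let $\chi_n$ be either $\Phi_nx_n$ or $x_n'$, and put $\Xi_n=\langle\chi_n,\hat G(\theta_n,h_n,X_n)\rangle$. Since $\chi_n$, $\theta_n$ and $h_n$ have increments $O(a_n)$,
$$\mathbb E\langle\chi_n,\omega_n\rangle=\mathbb E(\Xi_n-\Xi_{n+1})+O(a_n+\epsilon_n\mathbb E|\chi_n|).$$
By monotonicity of $b_n$, the partial sums of $b_n(\Xi_n-\Xi_{n+1})$ are $O(b_{n_0})$.

Multiply the first line of (7) by the nonincreasing factor $b_n/a_n$, and sum from $n_0$ to any finite index. This yields
$$\alpha\,\mathbb E\sum b_n|x_n|^2\le C\tau_{n_0}+C\,\mathbb E\sum b_n\epsilon_n|x_n| .$$
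Young's inequality gives $\mathbb E\sum b_n|x_n|^2\le C\tau_{n_0}$. The second line of (7) then gives the same bound for $x_n'$. ∎

The rest of the analysis is pathwise. We turn to the medium timescale.

*Lemma 6:* Almost surely, $f_n\to0$ or $f_n\to1$.

*Proof:* By (2), (6) and $c_n=o(b_n)$,
$$f_{n+1}\le f_n-b_n\big(\alpha f_n(1-f_n)-o(1)\big)+Cb_n\eta_n^2,\qquad f_{n+1}-f_n\to0 .$$
Since $\sum b_n\eta_n^2<\infty$, each interval $[x,x']$ with $0<x<x'<1$ is upcrossed finitely often. So $f_n$ converges. A limit in $(0,1)$ would contradict $\sum b_n=\infty$. ∎

The second alternative is the unstable maximum identified in [1]. For a reference path $u$, write
$$\sigma_n=|\Pi_n^\perp u_n|,\quad \delta_n=|u_{n+1}-u_n|,\quad \xi_n=\eta_n+|u_n-v_n|,\quad L_j=\sigma_j^2+\sum_{n\ge j}\Big(b_n\xi_n^2+\frac{\delta_n^2}{b_n}\Big).$$

*Proposition 2:* There is $\ell>0$ with the following property. If $L_j\le\ell$ and $b_j\le\ell$, then $\mathcal R_n^{-1}S_n$ converges, and
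$$\sup_{n\ge j}\operatorname{dist}(\mathcal R_n^{-1}S_n,\mathcal R_j^{-1}S_j)\le C\sqrt{L_j}. \tag{8}$$

*Proof:* We omit the index $n$ where possible. Since $|e-\sigma|\le\xi$, (1) gives
$$|z|+\big|h-|V|u\big|\le C(\sigma+\xi). \tag{9}$$
Both $z$ and $y^*$ are orthogonal to $S$. Hence $|\langle z,u\rangle|\le|z|\sigma$ and
$$|V|\langle z,u\rangle=F+|V|\langle y^*,u-v\rangle+|V|\langle z-y^*,\Pi^\perp u\rangle=F+O(\xi(\sigma+\xi)).$$
Therefore
$$\langle z,u\rangle\langle h,u\rangle=F+O\big(\xi(\sigma+\xi)+\sigma(\sigma+\xi)^2\big),\qquad F\ge\alpha(\sigma^2/2-\xi^2).$$
By Lemma 1, $|\Pi_{n+1}^\perp u_n|^2=\sigma^2-2b\langle z,u\rangle\langle h,u\rangle+O(b^2|z|^2)$. So there are $\alpha_1,\sigma_*\in(0,1/2]$ such that, for $\sigma_n\le\sigma_*$ and small $b_n$,
$$|\Pi_{n+1}^\perp u_n|^2\le(1-2\alpha_1b_n)\sigma_n^2+Cb_n\xi_n^2 .$$
Now use $\sigma_{n+1}\le|\Pi_{n+1}^\perp u_n|+\delta_n$ and Young's inequality with weight $\alpha_1b_n$:
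$$\sigma_{n+1}^2\le(1-\alpha_1b_n)\sigma_n^2+C(b_n\xi_n^2+\delta_n^2/b_n).$$
For small $\ell$, induction keeps $\sigma_n\le\sigma_*$ for all $n\ge j$. It follows that
$$\sup_{n\ge j}\sigma_n^2+\sum_{n\ge j}b_n\sigma_n^2\le CL_j,\qquad\sigma_n\to0. \tag{10}$$

Let $W_n=S_n\cap u_n^\perp$. Lemma 1 and (9) give $\sigma_{n+1}\le C(\sigma_n+\xi_n)+\delta_n$. Lemma 2 and (9) then give
$$\operatorname{dist}(\mathcal R_{n+1}^{-1}W_{n+1},\mathcal R_n^{-1}W_n)\le C\big(b_n\sigma_n^2+b_n\xi_n^2+\delta_n^2/b_n\big).$$
By (10), these distances have sum at most $CL_j$. Finally, $\operatorname{dist}(S_n,\mathbb Ru_n\oplus W_n)=\sigma_n$, and $\mathcal R_n^{-1}u_n=u_{n_0}$ is constant. Both claims follow. ∎

*Theorem 1 (transport):* Let $u$ be a reference path, and let $(\theta,S)$ be the initial policy and feature space.

(a) Almost surely on the event $\{f_n\to0,\ \mathcal E(u)<\infty\}$, the sequence $\mathcal R_n^{-1}S_n$ converges.

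(b) If $V^\theta\in S$, then
$$\mathbb E\sup_{n\ge n_0}\operatorname{dist}(S_n,\mathcal R_nS)^2\le C\big(\tau_{n_0}+\mathbb E\,\mathcal E(u)\big).$$

(c) Suppose the actor is quiet, with $u$ as in that definition, and $f(S)<1$. For each $\varepsilon>0$ there is $t<\infty$ such that, with probability tending to one as $n_0\to\infty$,
$$\operatorname{dist}(S_n,\mathcal R_nS^\infty)\le\varepsilon\quad\text{for all $n$ with }\sum_{n_0\le i<n}b_i\ge t .$$

*Proof:* (a) On this event $e_n\to0$. Also $\liminf|u_n-v_n|=0$, because $\sum b_n=\infty$. With Proposition 1, this gives $\liminf L_j=0$, so Proposition 2 applies.

(b) Here $\sigma_{n_0}=0$, so $\mathbb EL_{n_0}\le C(\tau_{n_0}+\mathbb E\,\mathcal E(u))$. Use (8) when $L_{n_0},b_{n_0}\le\ell$. Otherwise use $\operatorname{dist}^2\le1\le(L_{n_0}+\tau_{n_0})/\ell$.

(c) Fix $t$, and let $j$ be the first index with $\sum_{n_0\le i<j}b_i\ge t$. By the Cauchy–Schwarz inequality,
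$$\sum_{i<j}b_i\eta_i\le\Big((t+1)\sum_ib_i\eta_i^2\Big)^{1/2},\qquad\|\mathcal R_j-I\|\le\sum_{i<j}\delta_i\le\big((t+1)\mathcal E(u)\big)^{1/2}.$$
Both bounds tend to zero in probability. Before time $j$, the policy moves by at most $(t+1)\sup_{i\ge n_0}c_i/b_i\to0$.

Thus (6) is an Euler scheme for (5) whose total perturbation vanishes. Gronwall's inequality gives $S_j\to S(t)$ in probability. Since $u_j=\mathcal R_jv^\theta$ and $v^\theta\in S^\infty$,
$$L_j\le\operatorname{dist}(S(t),S^\infty)^2+o_{\mathbb P}(1).$$
Choose $t$ to make this distance sufficiently small, and apply (8). ∎

Theorem 1 places no restriction on $m$. Since $\mathcal R_n$ is a rigid motion preserving $\mathcal V$, it has the following consequences.

*Corollary 1 (no learning):* Let the actor be quiet, and let $n_0\to\infty$.

(a) Suppose $2\le m\le K$ and $K+m\le N+1$. For almost every initial $S$, we have $\varphi_2(S^\infty)>0$ and
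$$\limsup_{n\to\infty}\max_i|\varphi_i(S_n)-\varphi_i(S^\infty)|\to0\quad\text{in probability.}$$

(b) Suppose the actor and its reference paths are deterministic, as for exact gradient descent. Let $S$ be uniformly distributed among the subspaces containing $V^\theta$. Then, uniformly in $n$ and in unit vectors $x$,
$$\mathbb E|\Pi_n^\perp x|^2=\frac{N-K}{N-1}\big(1-\langle x,v_n\rangle^2\big)+o(1).$$

*Proof:* Part (a) follows from Theorem 1(c) and Lemma 3, since $\varphi_i(\mathcal R_nS^\infty)=\varphi_i(S^\infty)$.

For (b), $\mathcal R_nS$ is the sum of $\mathbb Ru_n$ and a uniform $(K-1)$-dimensional subspace of $u_n^\perp$. For this space the formula holds exactly, with $u_n$ in place of $v_n$. Apply Theorem 1(b). ∎

In (b), $x$ may be a value direction that the critic fitted earlier. The trained spare features approximate it no better than freshly drawn random ones.

We now show that sufficient motion on the slowest timescale does produce learning. Call a sample path *persistent* if the indices from some point on split into consecutive blocks $J_1,J_2,\dots$ such that, for some $C_0,\alpha_0>0$,
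$$\sum_{n\in J_i}c_n\le C_0,\qquad\sum_{n\in J_i}c_nv_nv_n^\top\succeq\alpha_0UU^\top. \tag{11}$$

*Theorem 2 (learning):* Let $2\le m\le K$, and let the actor be arbitrary. Almost surely on the event $\mathcal A=\{\sum b_nF_n<\infty\}$, the following hold.

(a) All principal angles converge, and $\varphi_1(S_n)\to0$.

(b) If the excitation is infinite, then $\varphi_2(S_n)\to0$.

(c) If the path is persistent, $c_n/b_n$ is nonincreasing and $\sum c_n^2/b_n=\infty$, then $\varphi_m(S_n)\to0$.

Moreover, if the initial space satisfies $\zeta(S)>\zeta_*$, then $\mathbb P(\mathcal A)\ge1-C\tau_{n_0}$, where $C$ depends on $\zeta(S)$.

*Proof:* We prove the last claim first, and may assume that $n_0$ is large. Fix $\zeta_0\in(\zeta_*,\zeta(S))$. By Proposition 1 and Markov's inequality, with probability at least $1-C\tau_{n_0}$ the error terms of Lemma 4 sum to at most $\log(\zeta(S)/\zeta_0)$. On that event, induction gives $\zeta(S_n)\ge\zeta_0$ for all $n$. Summing Lemma 4 and using $\zeta\le1$ gives $\sum b_ne_n^2<\infty$.

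Now work on $\mathcal A$. Lemma 6 gives $e_n\to0$. By (1) and Proposition 1,
$$|z_n|+|h_n-V_n|\le C(e_n+\eta_n),\qquad\sum b_n(e_n+\eta_n)^2<\infty. \tag{12}$$

(a) Put $A_n=\Pi_n^\perp U$ and $M_n=A_n^\top A_n$. For $p=1,\dots,m$, Lemma 1 gives
$$\operatorname{tr}M_{n+1}^p-\operatorname{tr}M_n^p=-2p\,b_nz_n^\top(A_nA_n^\top)^{p-1}A_nU^\top h_n+O(b_n^2).$$
Since $V_n\in\mathcal V$, we have $|A_nU^\top h_n|\le|\Pi_n^\perp V_n|+|h_n-V_n|$. The increments are therefore absolutely summable by (12). The first $m$ power sums of the eigenvalues of $M_n$ converge, so the eigenvalues converge. Finally, $\sin\varphi_1(S_n)\le e_n\to0$.

(b) Suppose $\lim\varphi_2(S_n)>0$. We construct a reference path of finite energy.

For large $n$, the smallest eigenvalue of $M_n$ is separated from the others by a fixed gap. Let $x_n$ be a unit eigenvector for it, and put $u_n=Ux_n$, with the sign chosen so that $\langle u_n,v_n\rangle\ge0$. Then
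$$e_n^2\ge\sin^2\varphi_2(S_n)\big(1-\langle u_n,v_n\rangle^2\big)\ge\tfrac12\sin^2\varphi_2(S_n)\,|u_n-v_n|^2 .$$
So $\sum b_n|u_n-v_n|^2<\infty$ and $u_n-v_n\to0$. In particular $u_{n+1}-u_n\to0$, so consecutive signs eventually agree.

By the Davis–Kahan theorem [16], a unit eigenvector with spectral gap $g$ moves by at most $2^{3/2}\|E\|/g$, up to sign, under a symmetric perturbation $E$. Hence $|u_{n+1}-u_n|=O(b_n|z_n|)$, and $\sum|u_{n+1}-u_n|^2/b_n<\infty$ by (12). Setting $u_n=v_n$ at the finitely many earlier indices completes the construction.

(c) We use a window argument of the kind familiar from [9], [10]. Let $j_i$ be the first index of $J_i$, and put $T_i=\sum_{J_i}b_n$. The $T_i$ are bounded away from zero, by (11) and $c_n\le Cb_n$. For $n\in J_i$, Lemma 1 gives $|\Pi_{j_i}^\perp v_n|\le e_n+C\sum_{l\in J_i}b_l|z_l|$. By (11) and the Cauchy–Schwarz inequality,
$$\alpha_0\sin^2\varphi_m(S_{j_i})\le\sum_{J_i}c_n|\Pi_{j_i}^\perp v_n|^2\le CT_i\sum_{J_i}b_n(e_n+\eta_n)^2 .$$
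Thus $\sum_i\sin^2\varphi_m(S_{j_i})/T_i<\infty$.

Let $\lambda_i$ be the value of $c_n/b_n$ at the last index of $J_i$. Monotonicity gives $T_i\le C_0/\lambda_i$ and
$$\sum_{J_{i+1}}c_n^2/b_n\le C_0\lambda_i\le C_0^2/T_i .$$
Hence $\sum1/T_i=\infty$, and so $\liminf\varphi_m(S_n)=0$. By (a), the limit is zero. ∎

The two theorems meet at an exact threshold.

*Theorem 3 (threshold):* Let $2\le m\le K$ and $K+m\le N+1$. Let $\vartheta:\mathbb R\to\Theta$ be a periodic 1-Lipschitz curve whose value functions span $\mathcal V$. Put $\theta_n=\vartheta(\sum_{n_0\le i<n}c_i)$, with $c_n/b_n$ nonincreasing. As $n_0\to\infty$:

(a) If $\sum c_n^2/b_n=\infty$, then $\mathbb P(\varphi_m(S_n)\to0)\to1$ for every initial $S$ with $\zeta(S)>\zeta_*$.

(b) If $\sum c_n^2/b_n<\infty$, then $\mathbb P(\liminf_n\varphi_2(S_n)>0)\to1$ for almost every initial $S$.

*Proof:* In (a), $\sum c_n=\infty$, so the actor makes infinitely many laps. Take the laps as blocks. The matrices in (11) are then Riemann sums converging to $\int v^{\vartheta(t)}(v^{\vartheta(t)})^\top dt$ over one period, which is positive definite on $\mathcal V$. The path is persistent, and Theorem 2 applies.

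Part (b) follows from Lemma 5(a) and Corollary 1(a). ∎

## VII. An Example

Let every transition be uniform over the states, and let the two actions cost $0$ and $1$. Choose orthonormal vectors $w_1,w_2$ orthogonal to the all-ones vector $\mathbf 1$. For $|\theta|\le1/4$, the costly action is taken at state $i$ with probability $\frac12+\theta_1w_1(i)+\theta_2w_2(i)$. Then
$$V^\theta=\frac{\mathbf 1}{2(1-\gamma)}+\theta_1w_1+\theta_2w_2,\qquad m=3,\qquad\kappa=(1-\gamma)^{-2}.$$
Let the actor go round the circle $|\theta|=1/4$. Take $\epsilon_n=0$, $a_n=n^{-0.6}$, $b_n=n^{-0.8}$ and $c_n=n^{-q}$, where $0.8<q\le1$. All these schedules satisfy the three-timescale conditions of [1].

Take $K=3$ and $N\ge5$. In the sense of Theorem 3, the critic learns $\mathcal V$ when $q\le0.9$ and fails to learn it when $q>0.9$. The usual step-size conditions do not distinguish these two cases.

Now take $K=2$, $N=3$ and $q>0.9$. The vector $v_n$ travels on a spherical circle of angular radius $\chi$, where $\tan\chi=(1-\gamma)/(2\sqrt3)$. On the event $f_n\to0$, Theorem 1(a) applies with $u_n=v_n$. By the Gauss–Bonnet theorem, the rotation of the spare feature per lap tends to the enclosed area $2\pi(1-\cos\chi)\in(0,\pi)$. The Bellman error tends to zero while the spare feature precesses forever, like the plane of a Foucault pendulum.

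## VIII. Concluding Remarks

The timescale separation that lets the critic track the current value function also prevents it from retaining earlier ones. Under a gradient actor with small steps, the spare features are set by the initial transient and are afterwards only transported.

Proposition 2 uses only the form (4) and the relations (1). These relations also hold when $H$ is replaced by $D\Delta$, $\hat V$ by the TD fixed point, and $F$ by $(V-\hat V)^\top D\Delta(V-\hat V)$. That proposition therefore also covers the orthonormalized two-timescale TD feature update of [6].

Two questions remain open. First, we have bounded the probability of the event $\mathcal A$ for arbitrary actors only when $\zeta(S)>\zeta_*$, and this region is small when $\kappa$ is large. We do not know whether a strongly excited critic can be trapped outside it. Second, the failure to learn is proved with probability tending to one in the small-step limit. It may hold almost surely at fixed step sizes.
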